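# THE BERRY-ESSÉEN BOUND FOR A U-STATISTIC IS AUTOMATICALLY NON-UNIFORM

Claude

*Autonomous unpublished manuscript*

Abstract: Consider a root-$n$ normed *U*-statistic of i.i.d. observations with a fixed symmetric kernel of degree $m\ge2$, and let $0<\delta\le1/2$. With no moment assumption, we show that if the error of the normal approximation is uniformly $O(n^{-\delta})$, then the error at $x$ is $O(n^{-\delta}(1+|x|)^{-(2+2\delta)/m})$. The power of $|x|$, which is $3/m$ at the Berry-Esséen rate, is best possible. Necessary and sufficient conditions for these bounds are also obtained, and for $m=2$ they are explicit conditions on the kernel.

Key words and phrases: Characterization of the rate of convergence, Non-uniform Berry-Esséen bound, *U*-statistic.

## 1. Introduction and Main Results

Let $X_1,X_2,\ldots$ be independent observations with common law $Q$ on a measurable space $\mathcal X$, and fix $m\ge2$. By a kernel we mean a symmetric measurable function $f:\mathcal X^m\to R$. For $n\ge m$ put

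$$T_n(f)=\sqrt n\binom nm^{-1}\sum_{1\le j_1<\cdots<j_m\le n}f(X_{j_1},\ldots,X_{j_m}).\tag{1}$$

We fix a kernel $h$, not depending on $n$, and write $T_n=T_n(h)$ and $\Delta_n(x)=|P(T_n\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function. Every standardized non-degenerate *U*-statistic has this form, since the centering and scaling constants can be put into $h$. For $0<\delta\le1/2$ we compare the uniform bound

$$\sup_x\Delta_n(x)=O(n^{-\delta})\tag{2}$$

with the non-uniform bound

$$\Delta_n(x)\le An^{-\delta}(1+|x|)^{-p},\qquad n\ge m,\ x\in R.\tag{3}$$

For $m=2$ and $\delta=1/2$, Friedrich (1989) proved (2) when the first projection has three moments and $E|h|^{5/3}<\infty$. The exponent $5/3$ cannot be lowered (Bentkus, Götze and Zitikis (1994)), although a weak moment of that order suffices (Borovskikh (2001)). Wang and Weber (2006) found the exact rate under a moment condition on the kernel. For general $m$, Bentkus, Jing and Zhou (2009) bounded the error of an adjusted normal approximation by a third moment term plus the variance of the nonlinear part, up to a logarithm that Jing, Liu, Wang and Zhou (2026) have removed.

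The known non-uniform bounds ask more of the kernel. For $m=2$ and $\delta=1/2$, Zhao and Chen (1983) obtained (3) with $p=3$ from $E|h|^3<\infty$, and Wang (2002) obtained it for each $p\ge3$ from $E|h|^p<\infty$. The bounds of Chen and Shao (2007) cover every degree and require at least $Eh^2<\infty$.

In these results the decay in $x$ comes from moments of $h$. We ask how much decay is already forced by (2). For sums of independent variables and $\delta<1/2$, the criteria of Ibragimov (1966) and Bikelis (1971) together show that (2) implies (3) with $p=2+2\delta$. That argument passes through a necessary and sufficient condition for (2), and we know of no earlier condition of this kind for unrestricted kernels. For *U*-statistics the answer is that the exponent is divided by the degree.

**Theorem 1.1.** *Let $h$ be any kernel of degree $m\ge2$, and let $0<\delta\le1/2$. If (2) holds, then (3) holds with*

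$$p=(2+2\delta)/m$$

*and a constant $A$ depending on $h$, $Q$ and $\delta$. In particular, $\sup_x\Delta_n(x)=O(n^{-1/2})$ implies $\Delta_n(x)\le An^{-1/2}(1+|x|)^{-3/m}$.*

Not even integrability of $h$ is assumed. From now on $p=(2+2\delta)/m$. The proof also yields a characterization of (2). Given a function $g$, write $S_n=n^{-1/2}\sum_{j=1}^ng(X_j)$.

**Theorem 1.2.** *Let $m\ge2$ and $0<\delta\le1/2$. Then (2) holds if and only if there is a function $g$ such that*

(a) *$Eg(X_1)=0$, $Eg^2(X_1)=1$ and $P(|g(X_1)|>s)=O(s^{-2-2\delta})$ as $s\to\infty$;*

(b) *$P(|T_n-S_n|>1)=O(n^{-\delta})$;*

(c) *in the case $\delta=1/2$, also $\Delta_n(0)=O(n^{-1/2})$.*

The threshold in (b) is a constant. By comparison, the general remainder in Theorem 1.2 of Wang (2002) must be of size $n^{-1/2}$ outside its exceptional event. Theorem 1.2 makes it easy to show that the exponent $p$ is sharp, even among integrable kernels.

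**Theorem 1.3.** *For every $m\ge2$ and $0<\delta\le1/2$ there are a law $Q$, an integrable kernel $h$ satisfying (2), and $c>0$ such that, for all large $n$,*

$$\Delta_n(x)\ge cn^{-\delta}x^{-p},\qquad \log n\le x\le n^{1/4}.$$

For degree 2 the conditions can be read off the kernel. Put

$$g_N(x)=g(x)\mathbf 1\{|g(x)|\le\sqrt N\}-Eg(X_1)\mathbf 1\{|g(X_1)|\le\sqrt N\}.$$

**Theorem 1.4.** *Let $m=2$ and $0<\delta\le1/2$. Then (2) holds if and only if*

(i) *$h(x,y)=u(x,y)+v(x,y)+v(y,x)$ almost everywhere, where, as $s\to\infty$,*

$$P(|u(X_1,X_2)|>s)=O(s^{-(4+2\delta)/3}),\qquad P\big(E[v^2(X_1,X_2)|X_1]>s^2\big)=O(s^{-1-\delta});$$

(ii) *$g(x)=2Eh(x,X_1)$ satisfies* (a);

(iii) *in the case $\delta=1/2$, the sequence $Eg_N^3(X_1)+6E[h(X_1,X_2)g_N(X_1)g_N(X_2)]$, $N=2,4,8,\ldots$, is bounded.*

The conditions of Friedrich and Borovskikh fall under the case $v=0$. The term $v$ permits a cancellation in (iii). Let $X_1$ be real and bounded below, with mean 0, variance 1 and $P(X_1>s)\sim cs^{-3}$, and let

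$$h(x,y)=\frac{x+y}2-\frac{(x^2-1)y+(y^2-1)x}{12}.\tag{4}$$

We shall see that $T_n$ attains the rate $n^{-1/2}$, while its projection $S_n$ does not.

All proofs are in Section 2. The letters $A$ and $c$ stand for positive constants whose values may change. Unless stated otherwise they may depend on $h$, $Q$ and $\delta$. The letter $N$ denotes a power of 2 exceeding $2m$; when $n$ is also present, it is the least such number with $N\ge n$. We write $[n]=\{1,\ldots,n\}$ and $X_I=(X_j)_{j\in I}$. Norms $\|\cdot\|_q$ refer to powers of $Q$.

## 2. Proofs of Main Results

**Proof of Theorem 1.1.** At each dyadic sample size we replace $h$ by a bounded kernel. A first use of (2) does this with the loss of a logarithm. An expansion with exponentially decaying error then removes the loss, and a comparison of sample sizes gives the power of $x$.

For a square integrable kernel $f$, let $\pi_kf=(\delta_{x_1}-Q)\cdots(\delta_{x_k}-Q)Q^{m-k}f$, $0\le k\le m$, be its Hoeffding projections. Then

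$$T_n(f)=\sum_{k=0}^m\ \sum_{I\subset[n],\,|I|=k}r_k(X_I),\qquad r_k=\sqrt n\binom mk\binom nk^{-1}\pi_kf.\tag{5}$$

For any statistic $R=\sum_{k\le m}\sum_{|I|=k}r_k(X_I)$ of $n$ observations with bounded, symmetric, completely degenerate $r_k$, define

$$\|R\|_*=\max_{0\le j\le k\le m}\ \sup_{x\in\mathcal X^j}n^{(k-j)/2}\|r_k(x,\cdot)\|_2 .$$

Up to factors depending only on $m$,

$$ET_n(f)^2\asymp\sum_kn^{1-k}\|\pi_kf\|_2^2,\qquad \|T_n(f)\|_*\asymp\max_{j\le k}\sup_{x\in\mathcal X^j}n^{(1-j-k)/2}\|\pi_kf(x,\cdot)\|_2 .\tag{6}$$

For a symmetric set $B\subset\mathcal X^j$, $j\le m$, let $H_n=H_n(B)$ be the event that $X_I\in B$ for some $I\subset[n]$ with $|I|=j$. We use three elementary facts:

$$P(H_n)\le\binom nj\binom lj^{-1}P(H_l)\quad\text{if } j\le l\le n,\tag{7}$$

$$P(H_n)\le 2r^{-1}P(H_{rn})\quad\text{if } r \text{ is a positive integer and } P(H_{rn})\le1/2,\tag{8}$$

$$E\mathbf 1_{H_n}e^{\sum_{k\le n}\omega(X_k)}\le e^{2Lm}P(H_n)\,Ee^{\sum_{k\le n}\omega(X_k)}\quad\text{if }|\omega|\le L.\tag{9}$$

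For (7), take a random subsample of size $l$. For (8), use $1-P(H_{rn})\le(1-P(H_n))^r$. For (9), the law $Q'$ proportional to $e^\omega Q$ satisfies $Q'\le e^{2L}Q$. Hence a $Q$-sample arises from a $Q'$-sample by keeping each point with probability $e^{-2L}$ and redrawing the others from a suitable law. A given tuple survives with probability at least $e^{-2Lm}$.

Put $\tau_n(f)=P(H_n(\{f\ne h\}))$. For a centered $g\in L^2(Q)$, let

$$\epsilon_N(f)=N^{-1/2}+E\min\{g^2(X_1),g^4(X_1)/N\}+\tau_N(f)+E(T_N(f)-S_N)^2,$$

and let $\epsilon_N$ be the infimum of $\epsilon_N(f)$ over square integrable kernels $f$. The main step is to deduce from (2) that, for a suitable $g$,

$$\epsilon_N\le AN^{-\delta}.\tag{10}$$

This takes four lemmas, none of which assumes (2).

**Lemma 2.1.** *For $R$ as above, $ER^4\le A(m)\|R\|_*^2ER^2$ and $ER^2\le A(m)\|R\|_*^2P(R\ne0)$.*

**Proof.** Rosenthal's inequality for degenerate *U*-statistics (Giné, Latała and Zinn (2000), Proposition 2.1, (2.18) and Section 2.5) states that

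$$E\Big(\sum_{|I|=k}r_k(X_I)\Big)^4\le A(k)\sum_{j=0}^kn^jE\big(n^{k-j}\|r_k(X_{[j]},\cdot)\|_2^2\big)^2 .$$

Each summand is at most $\|R\|_*^2n^k\|r_k\|_2^2$, which gives the first claim. The second follows from $(ER^2)^2\le P(R\ne0)ER^4$.

The first inequality is a form of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer (2024). The next lemma makes it available for arbitrary kernels. Recursively defined truncation sets also occur in Latała and Zinn (2000), and the last step of the proof is the usual Paley-Zygmund argument.

**Lemma 2.2.** *Let $f$ be a kernel, $n\ge2m$ and $K>0$. Suppose that $P(|T_l(f)|>K)\le\tau$ for $n-m\le l\le n$. Then there is a symmetric set $B\subset\mathcal X^m$ such that $\bar f=f\mathbf 1_{B^c}$ is bounded and*

$$\|T_n(\bar f)\|_*\le A(m)K,\qquad P(H_n(B))\le A(m)\tau .$$

**Proof.** For $x\in\mathcal X^j$, $0\le j\le m$, consider the configuration $(x,X_{m+1},\ldots,X_n)$ of $l_j=n-m+j$ points. Let $W(x)$ be $\sqrt n\binom nm^{-1}$ times the sum of $f$ over its $m$-subsets. Let $0<\gamma<2^{-m}$ be a constant, depending only on $m$, to be chosen below.

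Define symmetric sets $B_j\subset\mathcal X^j$ in the order $j=m,m-1,\ldots,0$ as follows. For $x\in\mathcal X^j$, let $\mathcal E(x)$ be the event that either $|W(x)|>K$ or, for some $k>j$, the configuration has a $k$-subset in $B_k$. Put $B_j=\{x:P(\mathcal E(x))>\gamma\}$. Call a tuple *good* if none of its subtuples, including itself and the empty one, lies in any $B_j$. Let $B$ consist of the $m$-tuples that are not good.

When $x$ is also drawn from $Q^j$, $\mathcal E(x)$ becomes a symmetric event $\mathcal E_j$ for a sample of size $l_j$. Since $\sqrt l\binom lm^{-1}$ decreases in $l$,

$$P(\mathcal E_j)\le\tau+\sum_{k>j}P(H_n(B_k)).$$

Let $e_J$ be the orthogonal Hoeffding components of the indicator of $\mathcal E_j$. As $P(\mathcal E_j|X_I)=\sum_{J\subset I}e_J$,

$$\gamma^2P(H_{l_j}(B_j))\le E\max_{|I|=j}P(\mathcal E_j|X_I)^2\le2^j\sum_JEe_J^2=2^jP(\mathcal E_j).$$

By (7) and downward induction, $P(H_n(B_j))\le A\tau$ for every $j$. Hence $P(H_n(B))\le A\tau$.

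Define $\bar W$ from $\bar f$ as $W$ was defined from $f$. Fix any $x\in\mathcal X^m$, and discard the events $\mathcal E(x_J)$ for all good subtuples $x_J$. Their total probability is at most $2^m\gamma$. If $x_J$ is good, its configuration now has no $k$-subset in $B_k$ for any $k$. Indeed, such a subset would meet $x_J$ in a good tuple $x_{J'}$ with $|J'|<k$, and $\mathcal E(x_{J'})$ would occur. Thus $|\bar W(x_J)|=|W(x_J)|\le K$ for good $x_J$.

The terms of $\bar W(x)$ that use exactly the points $x_J$ of $x$ add up to

$$Z_J=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\bar W(x_{J'}).$$

We have $Z_J=0$ if $x_J$ is not good, and $|Z_J|\le2^{|J|}K$ otherwise. The case $J=[m]$ shows that $\bar f$ is bounded, and summing over $J$ gives

$$P(|\bar W(x)|>3^mK)\le2^m\gamma,\qquad x\in\mathcal X^m.\tag{11}$$

Let $R=T_n(\bar f)$, with components $r_k$, and let $M=\sup_{x\in\mathcal X^m}\|\bar W(x)\|_2<\infty$. For $j\le m$, the sum of the terms of $R$ with $I\supset[j]$ is a signed sum of $2^j$ partial averages of $R$. Fixing $X_{[j]}=x$ therefore gives

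$$\sum_{k\ge j}\binom{n-j}{k-j}\|r_k(x,\cdot)\|_2^2\le4^jM^2,$$

so that $\|R\|_*\le AM$. For $x\in\mathcal X^m$, the statistic $\bar W(x)$ has components $\sum_{J\subset[m]}r_{|J|+k}(x_J,\cdot)$, where $r_k=0$ for $k>m$. Hence $\|\bar W(x)\|_*\le2^m\|R\|_*$, and Lemma 2.1 gives $E\bar W(x)^4\le AM^4$. By (11) and the Cauchy-Schwarz inequality,

$$M^2\le9^mK^2+A\gamma^{1/2}M^2,$$

where $A$ does not depend on $\gamma$. Taking $A\gamma^{1/2}\le1/2$ proves the lemma.

**Lemma 2.3.** *Let $\delta/2\le\alpha\le\delta$. For $N\ge N_0$, let $h_N$ be bounded kernels with*

$$\|T_N(h_N)\|_*\le K_N,\qquad K_N^4\tau_N(h_N)\le DN^{-\alpha},$$

*where $1\le K_N\le K_{2N}\le2K_N$ and $K_N=o(\sqrt N)$. Then $\pi_0h_N\to0$, the functions $m\pi_1h_N$ converge in $L^2(Q)$ to a centered $g$, and for this $g$*

$$\epsilon_N(h_N)\le A(m,\delta)(D+K_{N_0}^4N_0)N^{-\alpha},\qquad N\ge N_0.$$

**Proof.** Put $d_N=h_{2N}-h_N$. By (6), $\|T_N(d_N)\|_*\le AK_N$. Also $P(T_N(d_N)\ne0)\le2DK_N^{-4}N^{-\alpha}$. Lemma 2.1 and (6) yield

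$$\|\pi_kd_N\|_2^2\le ADK_N^{-2}N^{k-1-\alpha},\qquad \sup|\pi_1d_N|\le AK_N\sqrt N,$$

and hence $\|\pi_1d_N\|_4^4\le ADN^{1-\alpha}$. Moreover $|\pi_0h_N|\le AK_N/\sqrt N\to0$. Summing the norms of the increments from $N$ to infinity shows that $g$ exists and that

$$N|\pi_0h_N|^2+\|m\pi_1h_N-g\|_2^2\le ADN^{-\alpha}.$$

By (6), $\|\pi_kh_{N_0}\|_2^2\le AK_{N_0}^2N_0^{k-1}$ and $\|\pi_1h_{N_0}\|_4^4\le AK_{N_0}^4N_0$. Summing from $N_0$ to $N$ therefore gives

$$\sum_{k\ge2}N^{1-k}\|\pi_kh_N\|_2^2+N^{-1}\|\pi_1h_N\|_4^4\le A(DN^{-\alpha}+K_{N_0}^4N_0/N).$$

The last two displays bound $E(T_N(h_N)-S_N)^2$, by (6). They also bound the second term of $\epsilon_N(h_N)$, since $\min\{g^2,g^4/N\}\le4(g-a)^2+16a^4/N$ with $a=m\pi_1h_N$. This proves the lemma.

Now let $g$ have mean 0 and variance 1, and put

$$Y_j=g_N(X_j)/\sqrt n,\qquad \bar S_n=\sum_{j=1}^nY_j,\qquad V_n=T_n-\bar S_n .$$

Thus $V_n=T_n(h-\ell_N)$, where $\ell_N=m^{-1}\sum_{j\le m}g_N(x_j)$. For a square integrable kernel $f$, set $R=T_n(f)-\bar S_n$, $\beta=nEY_1^3$, $\kappa_k=\binom nkE(RY_1\cdots Y_k)$ and

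$$\Psi(x)=\Phi(x)-\frac\beta6\Phi^{(3)}(x)+\sum_{k=0}^m(-1)^{k+1}\kappa_k\Phi^{(k+1)}(x).$$

The coefficients $\kappa_k$ are those of Bentkus, Jing and Zhou (2009). The next lemma is a non-uniform counterpart of Theorem 1.1 of Jing, Liu, Wang and Zhou (2026), whose proof contains the splitting of $R$ and the conditional variances used below. In place of their signed smoothing argument we use a Lipschitz cut-off under an exponentially tilted law.

**Lemma 2.4.** *There are $\epsilon_0>0$ and $A$, depending only on $m$ and the law of $g(X_1)$, such that if $\epsilon=\epsilon_N(f)\le\epsilon_0$, then for all $x\ge0$*

$$P(|\bar S_n|\ge x,\ |V_n|>1)\le A\epsilon e^{-x},\tag{12}$$

$$|P(T_n>x,|V_n|\le1)-1+\Psi(x)|+|P(T_n<-x,|V_n|\le1)-\Psi(-x)|\le A\epsilon e^{-x}.\tag{13}$$

**Proof.** Changing the signs of $h$, $f$ and $g$ exchanges the two tails, so we treat the right one. Write $S=\bar S_n$. For small $\epsilon_0$, $n$ is large and $n>N/2$. The definition of $\epsilon$ and (6) give

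$$|Y_1|\le3,\qquad \|g-g_N\|_2^2\le\epsilon,\qquad |nEY_1^2-1|+nEY_1^4+ER^2\le A\epsilon .$$

By the Cauchy-Schwarz inequality, $|\beta|$ and $|\kappa_k|$ are at most $A\sqrt\epsilon$.

*Tilting.* Let $\tilde E$ denote expectation when the observations have law $\tilde Q=\varrho Q$, where $\varrho(X_1)=e^{Y_1}/Ee^{Y_1}$. Then $e^{-6}\le\varrho\le e^6$, $\|\varrho-1\|_2^2\le A/n$, and $E(\xi e^S)=Z\tilde E\xi$ with $1\le Z=Ee^S\le A$.

Let $r_k$ and $\tilde r_k$ be the Hoeffding components of $R$ under $Q$ and $\tilde Q$. Since $r_k$ is degenerate under $Q$, $\tilde r_j$ is obtained by $\tilde Q$-centering, in each of its $j$ arguments, the function

$$x\mapsto\sum_{k\ge j}\binom{n-j}{k-j}E\Big[r_k(x,X_{j+1},\ldots,X_k)\prod_{l=j+1}^k(\varrho(X_l)-1)\Big].$$

Its $L^2$ norm is at most $A\sum_kn^{(k-j)/2}\|r_k\|_2$. Consequently

$$n^j\tilde E\tilde r_j^2\le A\epsilon\quad(0\le j\le m),\qquad \tilde ER^2\le A\epsilon .\tag{14}$$

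We have $V_n=R$ outside $H=H_n(\{f\ne h\})$, and $P(S\ge x-1,H)\le A\epsilon e^{-x}$ by (9). Also $P(S\ge x,|R|>1)\le Ze^{-x}\tilde ER^2$. This proves (12), and shows that in (13) we may replace $(T_n,V_n)$ by $(S+R,R)$.

*A decay estimate.* Let $E_b$ denote $\tilde Q$-integration over $X_1,\ldots,X_b$ only, and let $c_1=e^{-3}/8$. There is $0<c_2\le1$ with the following property. Suppose that $|t|\le c_2\sqrt n$, that $\zeta$ is real with $n\tilde E\zeta^2(X_1)\le c_1^2$, and that $\Pi$ is a sum of integrable terms, each involving at most $2m$ of $X_1,\ldots,X_b$. Then

$$\Big|E_b\,\Pi\exp\Big\{it\sum_{j\le b}(Y_j+\zeta(X_j))\Big\}\Big|\le Ae^{-ct^2b/n}E_b|\Pi| .\tag{15}$$

To see this, choose $c_2$ so that $\mathrm{Var}(e^{isg(X_1)})\ge s^2/4$ for $|s|\le c_2$, and put $w=e^{it(Y_1+\zeta(X_1))}$. Under $Q$, the standard deviation of $w$ is at least $|t|n^{-1/2}(1/2-\sqrt\epsilon-e^3c_1)$. Since $1-|\tilde Ew|^2\ge e^{-6}\mathrm{Var}(w)$, we get $|\tilde Ew|\le e^{-ct^2/n}$.

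Now split $[b]$ into $2m+1$ blocks of size at least $\lfloor b/(2m+1)\rfloor$, and let $M_s$ integrate out block $s$. Every term of $\Pi$ misses a block, so $\prod_s(1-M_s)\Pi=0$. That is,

$$\Pi=\sum_sM_s\prod_{s'<s}(1-M_{s'})\Pi .$$

The $s$th term is free of block $s$ and has $L^1$ norm at most $2^{s-1}E_b|\Pi|$. Integrating over that block first gives (15).

*The cut-off.* For $0\le b\le n$ define

$$\zeta_b(y)=\sum_{J\subset[n]\setminus[b],\ |J|<m}\tilde r_{|J|+1}(y,X_J),\qquad \sigma_b=\Big(n\int\zeta_b^2\,d\tilde Q\Big)^{1/2}.$$

Write $R=R_0+R_1+R_2$, collecting the terms $\tilde r_{|I|}(X_I)$ for which $|I\cap[b]|$ is 0, 1, or at least 2. Then $R_1=\sum_{j\le b}\zeta_b(X_j)$. Orthogonality and (14) give

$$\tilde ER_j^2\le A\epsilon(b/n)^j,\qquad \tilde E\sigma_b^2\le A\epsilon,\qquad \tilde E(\sigma_0-\sigma_b)^2\le n\tilde E\int(\zeta_0-\zeta_b)^2d\tilde Q\le A\epsilon b/n .\tag{16}$$

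Let $\psi(s)=\min\{1,(2-2|s|)_+\}$, $\chi=\psi(R)\psi(\sigma_0/c_1)$ and $\chi_b=\psi(R_0)\psi(\sigma_b/c_1)$. The function $G(u)=\psi(u_1)\psi(u_2/c_1)e^{u_1}$ is bounded and Lipschitz on the plane, and equals $e^{u_1}$ near the origin. Hence

$$|G(u')-G(u)(1+u_1'-u_1)|\le A(|u|+|u'|)|u'-u| .$$

Taking $u'=(R,\sigma_0)$ and $u=(R_0,\sigma_b)$, we obtain from (16)

$$\tilde E\big|\chi e^R-\chi_be^{R_0}(1+R_1+R_2)\big|\le A\epsilon(b/n)^{1/2}.$$

Let $|t|\le c_2\sqrt n$, $z=1+it$, $L_1=zR_0+itR_1$ and $L_2=R_1+zR_2$, so that $L_1+L_2=zR$. Since

$$|(1+R_1+R_2)e^{itR_2}-1-L_2|\le t^2R_2^2+|tR_2(R_1+R_2)|,$$

it follows that

$$\big|\tilde E\chi e^{zR+itS}-\tilde E\chi_b(1+L_2)e^{L_1+itS}\big|\le A\epsilon\{(b/n)^{1/2}+t^2(b/n)^2\}.\tag{17}$$

Next, Taylor's formula gives

$$(1+L_2)e^{L_1}=1+zR+\int_0^1\{(1-\theta)L_1^2+L_1L_2\}e^{\theta L_1}d\theta .$$

Condition on $X_{b+1},\ldots,X_n$, which determine $R_0$, $\zeta_b$ and $\chi_b$. Where $\chi_b>0$ we have $|R_0|\le1$ and $\sigma_b\le c_1$, so (15) applies to the integrand with $\zeta=\theta\zeta_b$. It applies everywhere to $\Pi=1+zR$ with $\zeta=0$. Therefore

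$$\begin{aligned}\big|\tilde E\chi_b(1+L_2)e^{L_1+itS}-\tilde E(1+zR)e^{itS}\big|&\le Ae^{-ct^2b/n}\tilde E\{|L_1|^2+|L_2|^2+(1-\chi_b)|1+zR|\}\\&\le A\epsilon|z|^2e^{-ct^2b/n}.\end{aligned}\tag{18}$$

The last step uses $\tilde E(1-\chi_b)\le A\epsilon$ and the Cauchy-Schwarz inequality. Choose $b=\lceil n|z|^{-3/2}\rceil$, so that $b/n\le2|z|^{-3/2}$. Then (17) and (18) give

$$\big|E\chi e^{z(S+R)}-E(1+zR)e^{zS}\big|\le A\epsilon|z|^{-3/4},\qquad |t|\le c_2\sqrt n.\tag{19}$$

*The main term.* Put $\vartheta=Ee^{zY_1}$. Both $|\vartheta|$ and $|e^{z^2/(2n)}|$ are at most $e^{(A-ct^2)/n}$, and $\vartheta-e^{z^2/(2n)}=\beta z^3/(6n)+O(\epsilon|z|^4/n)$. Hence, for $k\le m$,

$$\vartheta^n=e^{z^2/2}(1+\beta z^3/6)+O(\epsilon|z|^8e^{-ct^2}),\qquad \vartheta^{n-k}=e^{z^2/2}+O(\sqrt\epsilon|z|^4e^{-ct^2}).$$

Further, $\|e^{zY_1}-1\|_2\le A|z|/\sqrt n$ and $\|e^{zY_1}-1-zY_1\|_2\le A|z|^2\sqrt{\epsilon/n}$. By degeneracy,

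$$ERe^{zS}=\sum_k\vartheta^{n-k}\binom nkE\Big[r_k(X_{[k]})\prod_{j\le k}(e^{zY_j}-1)\Big]=\sum_k\vartheta^{n-k}\{\kappa_kz^k+O(\epsilon|z|^{k+1})\}.$$

Since $\int e^{zy}d\Psi(y)=e^{z^2/2}(1+\beta z^3/6+\sum_k\kappa_kz^{k+1})$, these estimates and (19) yield

$$|\hat\mu(t)-\hat\nu(t)|\le A\epsilon|z|^{-3/4},\qquad |t|\le c_2\sqrt n,\tag{20}$$

for the Fourier transforms of $\mu(dy)=e^yE[\chi;\,S+R\in dy]$ and $\nu(dy)=e^yd\Psi(y)$.

*Inversion.* Let $\mu'$ and $\nu'$ be the convolutions of $\mu$ and $\nu$ with the density $e^y\mathbf 1\{y<0\}$, and put $\lambda=\nu+\mu'-\nu'$. The signed measure $\lambda$ has the same mass as the positive measure $\mu$, and it has a density bounded by $A$. Moreover,

$$\hat\mu-\hat\lambda=(\hat\mu-\hat\nu)\,it/z,\qquad (\mu-\lambda)(x,\infty)=e^x\{E[\chi;\,S+R>x]-1+\Psi(x)\}.$$

Esseen's smoothing inequality (Petrov (1975), Chapter V, Section 1) and (20) give

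$$\sup_x|(\mu-\lambda)(x,\infty)|\le A\int_{|t|\le c_2\sqrt n}\frac{|\hat\mu(t)-\hat\lambda(t)|}{|t|}dt+\frac A{\sqrt n}\le A\epsilon .$$

Finally,

$$0\le P(S+R>x,|R|\le1)-E[\chi;\,S+R>x]\le Ze^{1-x}\tilde E(1-\chi)\le A\epsilon e^{-x}.$$

This proves (13), and with it Lemma 2.4.

We return to (10), and assume (2). Since $1-\Phi(\sqrt{\log N})\le N^{-1/2}$, we have $P(|T_l|>\sqrt{\log N})\le AN^{-\delta}$ for $N-m\le l\le N$. Apply Lemma 2.2 to $h$, and then Lemma 2.3 with $K_N=A\sqrt{\log N}$. We obtain a single function $g$ for which

$$\epsilon_N=O(N^{-\alpha})\quad\text{for every }\alpha<\delta .\tag{21}$$

In particular $T_n-S_n\to0$ in probability, so $Eg^2(X_1)=1$.

Fix $N_0$ such that $2\epsilon_N\le\epsilon_0$ for $N\ge N_0$. For such $N$, apply Lemma 2.4 with $\epsilon_N(f)\le2\epsilon_N$. By (2), (12) and (13), $\sup|\Psi-\Phi|\le A(\epsilon_N+N^{-\delta})$. But $\Psi-\Phi$ is $e^{-x^2/2}$ times a polynomial of degree at most $m$, and all norms on this space are equivalent. Thus $|\Psi(x)-\Phi(x)|\le A(\epsilon_N+N^{-\delta})e^{-|x|}$, and (13) becomes

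$$|P(\pm T_n>x,|V_n|\le1)-(1-\Phi(x))|\le A(\epsilon_N+N^{-\delta})e^{-x},\qquad x\ge0.\tag{22}$$

Let $K\ge1$. The constants in the rest of the proof of (10) depend on neither $K$ nor $\alpha$. By (12), and by comparing (2) with (22),

$$P(|V_n|>2K)\le P(|\bar S_n|>K,|V_n|>1)+P(|T_n|>K,|V_n|>1)\le A(N^{-\delta}+e^{-K}\epsilon_N).$$

Apply Lemma 2.2 to $h-\ell_N$ at sample size $N$, and add back $\ell_N$, for which $\|T_N(\ell_N)\|_*\le2$. This produces bounded kernels $h_N$ with

$$\|T_N(h_N)\|_*\le AK,\qquad \tau_N(h_N)\le A(N^{-\delta}+e^{-K}\epsilon_N).$$

For $\delta/2\le\alpha<\delta$, the number $D_\alpha=\sup_{N\ge N_0}N^\alpha\epsilon_N$ is finite by (21). Lemma 2.3 applies to the new kernels. It returns the same $g$ almost everywhere, because the relation $T_N-S_N\to0$ in probability determines $g$. Therefore

$$D_\alpha\le AK^4(N_0+e^{-K}D_\alpha).$$

Choose $K$ with $AK^4e^{-K}\le1/2$. Then $D_\alpha\le2AK^4N_0$, and letting $\alpha\uparrow\delta$ proves (10).

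We next show that

$$P(|T_n-S_n|>x)\le An^{-\delta}x^{-p},\qquad n\ge m,\ x\ge1.\tag{23}$$

Let $r\ge1$ be the power of 2 with $r^m\le x^2<(2r)^m$. We may suppose that $\epsilon_{rN}\le1/4$, since otherwise $n$ and $x$ are bounded by (10). Choose $f$ with $\epsilon_{rN}(f)\le2\epsilon_{rN}$. By (8) and (6),

$$P(|T_n-S_n|>x)\le\tau_N(f)+x^{-2}E(T_n(f)-S_n)^2\le A(r^{-1}+x^{-2}r^{m-1})\epsilon_{rN}\le An^{-\delta}r^{-1-\delta}.$$

This is (23).

For $N\ge N_0$ and $x\ge3$,

$$P(|T_n|>x,|V_n|>1)\le P(|\bar S_n|>x/3,|V_n|>1)+P(|S_n-\bar S_n|>x/3)+P(|T_n-S_n|>x/3).$$

By (10), (12), Chebyshev's inequality and (23), the right side is at most $An^{-\delta}(e^{-x/3}+x^{-2}+x^{-p})$. As $p<2$, this and (22) give (3) for $|x|>3$. For $|x|\le3$ we use (2). For the finitely many remaining $n$, (3) follows from (23) and $P(|S_n|>x)\le x^{-2}$. Theorem 1.1 is proved.

**Proof of Theorem 1.2.** If (2) holds, then (a) follows from (10) and $NP(|g(X_1)|>\sqrt N)\le\epsilon_N$. Condition (b) is (23) at $x=1$, and (c) is immediate.

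Conversely, assume (a) and (b). By (a), $\|g-g_N\|_2^2\le AN^{-\delta}$, so $P(|V_n|>2)\le AN^{-\delta}$. As above, Lemma 2.2 gives bounded kernels $h_N$ with

$$\|T_N(h_N)\|_*\le A,\qquad \tau_N(h_N)\le AN^{-\delta}.\tag{24}$$

Apply Lemma 2.3 with $\alpha=\delta$, and call its limit function $g'$. By (b), $P(|\sum_{j\le N}(g-g')(X_j)|>2\sqrt N)\to0$. The central limit theorem forces $g'=g$ almost everywhere, so $\epsilon_N(h_N)\le AN^{-\delta}$. Lemma 2.4 with $f=h_N$ now gives

$$\sup_x|P(T_n\le x)-\Psi(x)|=O(n^{-\delta}).\tag{25}$$

It remains to estimate the coefficients of $\Psi$. Put $f_N=h_N-\ell_N$ and $a_{N,k}=\langle\pi_kf_N,g_N^{\otimes k}\rangle$, the inner product being that of $L^2(Q^k)$. By (5) and (6),

$$\kappa_k=\binom mkn^{(1-k)/2}a_{N,k},\qquad |a_{N,k}|\le\|\pi_kf_N\|_2\le AN^{(k-1-\delta)/2}.\tag{26}$$

We claim that

$$|a_{2N,k}-a_{N,k}|\le AN^{(k-1)/2-\delta}.\tag{27}$$

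With $d_N=h_{2N}-h_N$, the difference equals

$$\langle\pi_kf_{2N},g_{2N}^{\otimes k}-g_N^{\otimes k}\rangle-\langle\pi_k(\ell_{2N}-\ell_N),g_N^{\otimes k}\rangle+\langle\pi_kd_N,g_N^{\otimes k}\rangle .$$

The first term obeys (27), by (26) and $\|g_{2N}-g_N\|_2\le AN^{-\delta/2}$. The second vanishes unless $k=1$. In that case it is a multiple of the covariance of two functions with disjoint supports and means $O(N^{-1/2})$, so it is $O(1/N)$.

For the third term, take $n=N$ and put $e_k=\sum_{|I|=k}\prod_{j\in I}Y_j$. Then

$$\binom mkN^{(1-k)/2}\langle\pi_kd_N,g_N^{\otimes k}\rangle=E[T_N(d_N)e_k].$$

Here $T_N(d_N)$ vanishes outside $H=H_N(\{d_N\ne0\})$. Both $P(H)$ and $ET_N(d_N)^2$ are $O(N^{-\delta})$, by (24) and Lemma 2.1. Newton's identities express $e_k$ as a polynomial in the power sums $s_l=\sum_jY_j^l$, and $|s_l|\le3^{l-2}s_2$ for $l\ge2$. Hence $e_k^2\le A(e^{s_1}+e^{-s_1}+e^{s_2})$. Each exponential has bounded mean, so (9) gives $Ee_k^2\mathbf 1_H\le AN^{-\delta}$. The Cauchy-Schwarz inequality now gives $|E[T_N(d_N)e_k]|\le AN^{-\delta}$, which proves (27).

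For $k=0,1$ we have $a_{N,k}\to0$ by (26), and we sum (27) from $N$ to infinity. For $k\ge2$ we sum it up to $N$. This gives $\kappa_k=O(n^{-\delta})$, except when $k=2$ and $\delta=1/2$.

If $\delta<1/2$, then (a) gives $\beta=n^{-1/2}Eg_N^3(X_1)=O(n^{-\delta})$, and (2) follows from (25). If $\delta=1/2$, then (25) reduces to

$$\sup_x\Big|P(T_n\le x)-\Phi(x)+\frac{Eg_N^3(X_1)+6a_{N,2}}{6\sqrt n}\Phi^{(3)}(x)\Big|=O(n^{-1/2}).\tag{28}$$

Since $\Phi^{(3)}(0)\ne0$, both (c) and (2) are equivalent to boundedness of $Eg_N^3(X_1)+6a_{N,2}$. This proves Theorem 1.2.

**Proof of Theorem 1.3.** Let $X_j=(\xi_j,\eta_j,\omega_j)$ have independent coordinates. Here $\xi_j$ is standard normal, $\omega_j$ is uniform on $(0,1)$, and $\eta_j$ is symmetric with $P(|\eta_j|>s)=s^{-p}$ for $s\ge1$. Put $q(s)=s^{-2/(m+1)}$ and

$$b_s(X_j)=q(s)^{-1/2}\,\mathrm{sign}(\xi_j)\mathbf 1\{\omega_j\le q(s)\},$$

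which has mean 0 and variance 1. Define

$$h(X_1,\ldots,X_m)=\frac1m\sum_{j=1}^m\xi_j+\sum_{j=1}^m\eta_j\prod_{l\in[m]\setminus\{j\}}b_{|\eta_j|}(X_l).$$

Then $E|h|\le1+mE|\eta_1|^{2/(m+1)}<\infty$. With $g(X_j)=\xi_j$ we have $T_n=S_n+\sum_{j\le n}\eta_jw_j$, where

$$w_j=\sqrt n\binom nm^{-1}\sum_{J\subset[n]\setminus\{j\},\ |J|=m-1}\ \prod_{l\in J}b_{|\eta_j|}(X_l),\qquad E(w_j^2|\eta_j)\asymp n^{-m}.$$

The signs of the $\eta_j$ are independent of $(S_n,(|\eta_l|,w_l)_{l\le n})$. Hence

$$P(|T_n-S_n|>1)\le nP(|\eta_1|>n^{m/2})+An^{1-m}E\eta_1^2\mathbf 1\{|\eta_1|\le n^{m/2}\}=O(n^{-\delta}).$$

The map $(\xi_j,\eta_j)\mapsto(-\xi_j,(-1)^m\eta_j)$ preserves $Q$ and changes the sign of $T_n$. Also $T_n$ has no atoms, since $T_n-S_n$ does not involve the $|\xi_j|$. Thus $\Delta_n(0)=0$, and Theorem 1.2 gives (2).

Given $\eta_j$ with $|\eta_j|\le n^{(m+1)/2}$, we have $nq(|\eta_j|)\ge1$. As a statistic of the other observations, $w_j$ then has $\|w_j\|_*\le An^{-m/2}$. Lemma 2.1 and the Paley-Zygmund inequality give $P(|w_j|>c_3n^{-m/2}\,|\,\eta_j)\ge c$ for some $c_3>0$.

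Let $n$ be large, $\log n\le x\le n^{1/4}$ and $s=xn^{m/2}/c_3$, so that $2s\le n^{(m+1)/2}$. Bonferroni's inequality for the events $\{s<|\eta_j|\le2s,\ |w_j|>c_3n^{-m/2}\}$ gives

$$P\big(\max_j|\eta_jw_j|>x\big)\ge cns^{-p}-(ns^{-p})^2\ge c'n^{-\delta}x^{-p}.$$

On this event, take the first $j$ with $|\eta_jw_j|>x$. At least one of the two signs of $\eta_j$ makes $|T_n|>x$. By symmetry, $P(T_n>x)\ge c'n^{-\delta}x^{-p}/4$. Since $1-\Phi(x)=o(n^{-\delta}x^{-p})$ uniformly in $x\ge\log n$, Theorem 1.3 follows.

**Proof of Theorem 1.4.** We first show that (a) and (b) together are equivalent to (i) and (ii).

Assume (i) and (ii); note that (i) makes $u$ and $v$ integrable. Let $\pi$ denote centering in both arguments. Then

$$T_n-S_n=\frac1{\sqrt n(n-1)}\sum_{j\ne l}\pi(u+2v)(X_j,X_l).$$

Put $u'=u\mathbf 1\{|u|\le n^{3/2}\}$ and $v'(x,y)=v(x,y)\mathbf 1\{\|v(x,\cdot)\|_2\le n\}$. Their contribution has second moment at most $An^{-1}(\|u'\|_2^2+\|v'\|_2^2)=O(n^{-\delta})$. The rest has first absolute moment at most

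$$A\sqrt n\,\|u-u'\|_1+AE\|(v-v')(X_1,\cdot)\|_2=O(n^{-\delta}),$$

where for $v-v'$ we bound the sum over $l$ by its conditional standard deviation given $X_j$. This proves (b).

Now assume (a) and (b), take $h_N$ from (24), and let $d_N=h_{2N}-h_N$. By (6),

$$|d_N|\le AN^{3/2},\qquad \sup_x\|d_N(x,\cdot)\|_2\le AN.\tag{29}$$

Put $B_N=\{x:P(d_N(x,X_1)\ne0)>1/N\}$ and $C_N=\{d_N\ne0\}\cap(B_N^c\times B_N^c)$. The event $H=H_N(\{d_N\ne0\})$ has probability $O(N^{-\delta})$. Looking for a point of $B_N$ in one half of the sample, and for a partner in the other half, gives $P(H)\ge c\min\{1,NQ(B_N)\}$. The number $M$ of sample pairs in $C_N$ satisfies $EM^2\le(EM)^2+AEM$, because every section of $C_N$ has measure at most $1/N$. Thus $P(H)\ge P(M>0)\ge EM/(EM+A)$. It follows that

$$Q(B_N)\le AN^{-1-\delta},\qquad Q^2(C_N)\le AN^{-2-\delta}.\tag{30}$$

By (29) and (30), $\|d_N\|_1\le AN^{-\delta}$. Also $Q^2(h\ne h_N)\to0$. Hence, for any fixed $N_0$, $h=h_{N_0}+\sum_{N\ge N_0}d_N$ in $L^1$ and almost everywhere. Lemma 2.3 then identifies $g(x)$ as $2Eh(x,X_1)$, which is (ii). For (i), take

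$$u=h_{N_0}+\sum_{N\ge N_0}d_N\mathbf 1_{C_N},\qquad v(x,y)=\sum_{N\ge N_0}d_N(x,y)\mathbf 1_{B_N}(x)\big(1-\tfrac12\mathbf 1_{B_N}(y)\big).$$

By (29), $|u|\le AN^{3/2}$ outside $\bigcup_{N'>N}C_{N'}$, and $\|v(x,\cdot)\|_2\le AN$ outside $\bigcup_{N'>N}B_{N'}$, the unions being over powers of 2. So (30) gives the tail bounds in (i).

It remains to compare (c) and (iii) when $\delta=1/2$ and (a), (b) hold. We have $a_{N,2}=\langle h_N,g_N^{\otimes2}\rangle$. For $N'\ge N$, (29), (30) and $|g_N|\le2\sqrt N$ give

$$|\langle d_{N'},g_N^{\otimes2}\rangle|\le AN(N')^{3/2}Q^2(C_{N'})+A\sqrt N\,N'Q(B_{N'})\le A(N/N')^{1/2}.$$

Therefore $a_{N,2}=\langle h,g_N^{\otimes2}\rangle+O(1)$, and (28) shows that (c) is equivalent to (iii). Theorem 1.4 now follows from Theorem 1.2.

We finish by checking the example (4). There $g(x)=x$, and (i) holds with $\delta=1/2$, $u=0$ and $v(x,y)=x/2-(x^2-1)y/12$. Put $\rho_N=EX_1^3\mathbf 1\{|X_1|\le\sqrt N\}$, which grows like $\log N$. Then $Eg_N^3(X_1)=\rho_N+o(1)$, while

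$$6E[h(X_1,X_2)g_N(X_1)g_N(X_2)]=-E[(X_1^2-1)g_N(X_1)]\,E[X_1g_N(X_1)]=-\rho_N+o(1).$$

Thus (iii) holds for (4), but fails for the kernel $(x+y)/2$ of $S_n$.
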